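# Optimal CDMA signatures for two base stations in colored noise: NP-hardness and an uncomputable limit

Claude

*Autonomous unpublished manuscript*

## Abstract

For a synchronous code-division multiple-access (CDMA) system with one base station, Viswanath and Anantharam ([20]) construct the signature sequences that maximize sum capacity in colored noise. Anigstein and Anantharam ([1]) show that a noisy distributed iteration approaches the optimal set, because every local minimum of the total square correlation (TSC) is global. They propose the colored noise problem as a step towards systems with several base stations.

We show that the problem is already intractable with two base stations. We consider TSC, sum capacity with joint decoding, and the Gaussian sum rate when each base station treats the other cell as noise. For each measure there are an $\epsilon>0$ and a fixed list of user classes, with fixed powers and loads, such that the following holds when the input is a pair of noise covariances with eigenvalues in $[1,5]$. It is NP-hard to approximate the optimal value per chip within $\epsilon$. If the system is replicated $n$ times and the signatures are designed jointly, no algorithm approximates the limit of the optimal value per chip within $\epsilon$.

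For five base stations and white noise, with the received powers as input, we show that it is undecidable whether the Welch bound is reached at all base stations in this limit. The undecidability results use the theorem MIP\* = RE.

## 1 Introduction and previous work

Signature design for a single receiver is well understood. The maximum sum capacity was found in [15] for equal powers, in [19] for unequal powers, and in [20] for colored noise. In each case a short combinatorial procedure gives the answer. A distributed iteration based on minimum mean square error (MMSE) filters was introduced in [18]. In [1] it is proved that TSC has only global minima and that a noisy form of this iteration approaches them almost surely. The same structure was later found for frame completions with general convex potentials ([5, 10]).

One reason given in [1, section 3] for studying colored noise is that it can stand for the users of another cell. The underlying question is whether the theory extends to several base stations. Each signature is then received at several places with different powers, and it must suit all of them. Bounds on sum capacity and TSC for cooperating base stations appear in [14], and [16] shows that selfish sequence adaptation in a cellular system may have no equilibrium. To our knowledge, the complexity of finding the optimum was not known.

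We answer the question in the negative (theorem 4). With two base stations, colored noise and a suitable fixed list of user classes, the optimum per chip is NP-hard to approximate within a constant. Its large-system limit cannot be approximated within that constant by any algorithm. Hence no formula that can be evaluated numerically gives this limit. The gains are flat, the noise is well conditioned, and the noises at the two base stations are independent. Joint decoding is the same as using one receiver with two antennas, so the result covers that channel too. For five base stations we prove uncomputability in white noise, with variable powers and without a constant gap (theorem 5).

Several hardness results are related. Power allocation with interference treated as noise is NP-hard ([8]). Uncomputability is known for a restricted zero-error capacity of classical-quantum channels ([3]) and for the Shannon capacity of Gaussian networks ([17]). In our problem the performance of any given signatures has a closed form, so all the difficulty lies in choosing them.

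We start from two hardness theorems for graph coloring, due to Petrank ([13]) and to Culf and Mastel ([4]). The second rests on MIP\* = RE ([7]). Our contribution is to express an arbitrary coloring problem through two received covariance matrices, with a gap that does not depend on the graph. We borrow the use of expansion to keep copies of a variable consistent from [12], and the use of a group acting on matrices by conjugation from the theory of quantum expanders ([6]). Undecidability for games with a bounded number of measurements ([9, 11]) is a precursor of our white noise result.

## 2 Outline

Sections 3 and 4 define the model and the performance measures, and section 5 collects some matrix facts. In section 6 we pass from graph coloring to linear equations between projections. Section 7 replaces any number of such equations by 56 inequalities in one unknown matrix. In section 8 each inequality becomes a class of users heard by two base stations. The main theorem is proved in section 9. Section 10 treats white noise.

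## 3 Model

There are $B$ base stations and $K$ users, and the processing gain is $N$. A *configuration* $S$ gives each user a unit vector $s_k\in\mathbb R^N$. In one symbol interval, base station $b$ receives

$$\sum_{k=1}^K h_{bk}x_ks_k+z_b .$$

The symbols $x_k$ are independent, with zero mean and unit variance. The noises $z_b$ are zero-mean Gaussian with covariances $W_b\succ0$. They are independent of the symbols, across base stations, and across symbol intervals. The received powers $g_{bk}=h_{bk}^2$ are fixed. As input to an algorithm, the products $h_{bk}h_{b'k}$ and the entries of $W_b$ are rational.

We write $\tau$ for the trace of a square matrix divided by its size. We put $\|A\|_p=(\tau|A|^p)^{1/p}$ for $p=1,2$, and $\|A\|$ is the operator norm. Thus $\|A\|_1^2\le\|A\|_2^2\le\|A\|\,\|A\|_1$. The covariance received at base station $b$ is

$$A_b=W_b+\sum_k g_{bk}s_ks_k^T .$$

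Its mean eigenvalue $\mu_b=\tau(A_b)$ does not depend on $S$.

The *$n$-fold extension* of a system has processing gain $nN$, noise covariances $W_b\otimes I_n$, and $n$ copies of each user. It has the same load and noise statistics as the original, but a signature may occupy $n$ of the original symbol intervals. We usually omit factors $\otimes I_n$.

A *population* is a finite list of user classes. Class $i$ has fixed gains and a rational load $\alpha_i$, and at processing gain $N$ it contains $\alpha_iN$ users. We only consider $N$ for which these are integers.

## 4 Sum capacity and TSC

All measures are taken per chip, and logarithms are natural. The total square correlation is

$$\mathrm{TSC}(S)=\sum_b\tau(A_b^2)=\sum_b\mu_b^2+\sum_b\|A_b-\mu_bI\|_2^2. \tag{1}$$

We call $\sum_b\mu_b^2$ the *Welch bound*.

Let $h_k=(h_{1k},\dots,h_{Bk})^T$. If the base stations decode jointly, the sum capacity is

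$$C_{\rm joint}(S)=\frac1{2N}\log\det\mathbf A-\frac12\sum_b\tau(\log W_b),\qquad \mathbf A=\bigoplus_bW_b+\sum_kh_kh_k^T\otimes s_ks_k^T .$$

Suppose instead that each class belongs to a cell, the symbols are Gaussian, and each base station decodes its own cell with the other users treated as noise. The sum rate is then

$$C_{\rm sep}(S)=\frac12\sum_b\Big[\tau(\log A_b)-\tau\Big(\log\Big(W_b+\sum_{k\notin\text{cell }b}g_{bk}s_ks_k^T\Big)\Big)\Big].$$

Let $f$ be $-\mathrm{TSC}$, $C_{\rm joint}$ or $C_{\rm sep}$, and let $f_n$ be its maximum in the $n$-fold extension. Direct sums of configurations show that $nf_n$ is superadditive. As $f_n$ is bounded above, the large-system limit

$$f_\infty=\lim_n f_n=\sup_nf_n$$

exists.

For $B=1$ we have $f_\infty=f_1$. Indeed, a direct sum of copies of an optimal configuration has an efficient characterization in the sense of [1], and so is optimal ([1, theorems 3, 4 and 6]).

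A small example shows that the theorem of [1] on local minima fails for $B=2$. Take $N=3$, $W_1=W_2=I$, and four users with received powers $(1,1),(1,1),(5,0),(0,5)$. Write $\rho_{jk}=s_j^Ts_k$. Then TSC is a constant plus $\frac23\Phi$, where

$$\Phi=2\rho_{12}^2+5\sum_{j\le2<k}\rho_{jk}^2 .$$

If $s_1,s_2,s_3$ are orthonormal and $s_4=s_3$, then $\Phi=0$. If $s_1,s_3,s_4$ are orthonormal and $s_2=s_1$, then $\Phi=2$.

The second configuration is a local minimum. To see this, take any configuration with $|\rho_{34}|\le1/5$. Choose a unit vector $z\in\mathbb R^4$ with $\sum_kz_ks_k=0$, and put $t=z_3^2+z_4^2$. Then $1=-2\sum_{j<k}z_jz_k\rho_{jk}$, and the Cauchy–Schwarz inequality gives

$$\Big(1-\frac t5\Big)^2\le\Phi\cdot\Big(\frac{(1-t)^2}2+\frac{4t(1-t)}5\Big)\le\frac\Phi2\Big(1-\frac{2t}5\Big).$$

Hence $\Phi\ge2$.

## 5 Matrix preliminaries

Projections are always orthogonal. A *reflection* is a real symmetric matrix whose square is $I$. For symmetric $A$ we write $A=A_+-A_-$ for its positive and negative parts.

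Let $\psi(t)=t-\log(1+t)$. This function is convex and nonnegative, and $\psi(t)\le\min(|t|,t^2)$ for $t\ge-1/2$.

**Lemma 1.**

1. *For $p>0$, the matrices $p\sum_{k=1}^Ks_ks_k^T$ with unit vectors $s_k$ are exactly the nonnegative definite matrices of trace $pK$ and rank at most $K$.*
2. *If $Q\succeq0$ and $\Pi$ is a projection, then $\|Q-\Pi Q\Pi\|_1\le2\sqrt{\tau(Q)\,\tau((I-\Pi)Q)}$.*
3. *For symmetric $A$, $\tau(A_-)=\min_{Q\succeq0}\|A-Q\|_1$. Hence $\tau(A_-)$ is 1-Lipschitz for $\|\cdot\|_1$, and $\tau((Y^TAY)_-)\le\|Y\|^2\tau(A_-)$ for square $Y$.*
4. *If $\Delta\succ-I$ is symmetric, then $\tau(\psi(\Delta))\ge\psi(\|\Delta\|_1)$.*

*Proof.* A vector in $\mathbb R^K$ with sum $pK$ majorizes $(p,\dots,p)$. So part 1 follows from the Schur–Horn theorem ([1, theorem 1]) applied to the Gram matrix.

Part 2 is the gentle measurement lemma ([21]). Write $Q-\Pi Q\Pi=(I-\Pi)Q+\Pi Q(I-\Pi)$ and apply Cauchy–Schwarz to each term.

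For part 3, let $\Pi$ project onto the range of $A_-$. Then $\|A-Q\|_1\ge\tau(\Pi(Q-A))\ge\tau(A_-)$, with equality at $Q=A_+$. For the last assertion take $Q=Y^TA_+Y$.

Part 4 follows from $\psi(t)\ge\psi(|t|)$ and Jensen's inequality. □

In sections 6–9, the constants in $O(\cdot)$ are absolute. They do not depend on the graph, on $n$, or on the parameters $\theta$ and $\eta$ introduced below.

## 6 Systems of projections

Let $\mathcal G$ be a loopless graph with a nonempty edge list $\mathcal E$, where repeated edges are allowed. Give each vertex $v$ three real $n\times n$ projections $P_{v1},P_{v2},P_{v3}$ with sum $I$. Minimizing over all such choices, define

$$\kappa_n(\mathcal G)=\min\frac1{|\mathcal E|}\sum_{vw\in\mathcal E}\sum_{c=1}^3\tau(P_{vc}P_{wc}).$$

Thus $\kappa_1$ is the least fraction of monochromatic edges in a 3-coloring.

**Theorem 1** ([13], [4]). *There is a constant $\delta_0>0$ with the following properties.*

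1. *It is NP-hard to distinguish $\kappa_1(\mathcal G)=0$ from $\kappa_1(\mathcal G)\ge\delta_0$.*
2. *From a Turing machine one can compute a graph $\mathcal G$ such that $\inf_n\kappa_n(\mathcal G)=0$ if the machine halts, and $\inf_n\kappa_n(\mathcal G)\ge\delta_0$ otherwise.*

Part 2 is the 3-coloring case of [4, theorem 4.14 and its corollary for the assignment algebra]. There the edges are sampled by a time-bounded randomized machine, and we list one edge for each random string. Complex projections give the same infimum, since they are real projections of twice the size.

We turn $\mathcal G$ into a list of *triples* of variables. Each edge $e=vw$ contributes the five triples

$$(v1,v2,v3),\qquad(w1,w2,w3),\qquad(vc,wc,ec)\quad(c=1,2,3).$$

Number the variables $1,\dots,m$ and the triples $1,\dots,r$. Let $v(t,a)$ be the $a$-th variable of triple $t$, and let $d_v\ge1$ be the number of triples containing variable $v$. For real $n\times n$ projections $x=(x_1,\dots,x_m)$ define

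$$\mathrm{def}(x)=\frac1r\sum_{t=1}^r\Big\|\sum_{a=1}^3x_{v(t,a)}-I\Big\|_1,\qquad \mathrm{def}_n=\min_x\mathrm{def}(x).$$

The next lemma uses a standard kind of rounding (see [9] for stronger statements).

**Lemma 2.** $\mathrm{def}_n=O(\sqrt{\kappa_n})$ *and* $\kappa_n=O(\sqrt{\mathrm{def}_n})$.

*Proof.* Given the $P_{vc}$, take $x_{vc}=P_{vc}$. Let $x_{ec}$ be the spectral projection of $A=P_{vc}+P_{wc}$ for $[0,1/2]$. Since $\mathrm{dist}(t,\{0,1\})\le2|t^2-t|$,

$$\|A+x_{ec}-I\|_1\le2\|A^2-A\|_2\le4\sqrt{\tau(P_{vc}P_{wc})}.$$

Averaging gives the first bound.

Conversely, suppose three projections satisfy $\|x_1+x_2+x_3-I\|_1=\delta$. For $c\ne c'$,

$$\|x_{c'}x_c\|_2^2=\tau(x_cx_{c'})\le\tau\big(x_c(x_1+x_2+x_3-I)\big)\le\delta. \tag{2}$$

Let $A=x_1+2x_2+3x_3$, with spectral projections $P_1,P_2,P_3$ for $(-\infty,\frac32]$, $(\frac32,\frac52]$ and $(\frac52,\infty)$. By (2),

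$$\|(I-P_c)x_c\|_2\le2\|(A-cI)x_c\|_2=O(\sqrt\delta).$$

The identity

$$P_c-x_c=P_c(I-x_1-x_2-x_3)+\sum_{c'\ne c}P_c(I-P_{c'})x_{c'}-(I-P_c)x_c$$

now gives $\|P_c-x_c\|_2=O(\sqrt\delta)$. Apply this rounding at every vertex, apply (2) to the triples $(vc,wc,ec)$, and average over the edges. □

## 7 A fixed number of inequalities

We now encode the triples in 56 inequalities of the form $C_i+(-1)^iF\succeq0$, where the unknown $F$ is a reflection. One inequality checks all triples at once, and it is based on the following lemma.

**Lemma 3.** *Let $x_1,x_2,x_3$ be projections, let $U=\mathrm{diag}(2x_a-I)_{a=1}^3$, and let $J$ be the $3\times3$ block matrix with every block equal to $I$. Then*

$$\tau\big((3I-J-U)_-\big)+\tau\big((3I-\tfrac45J+U)_-\big)$$

*lies between two absolute positive multiples of $\|x_1+x_2+x_3-I\|_1$.*

*Proof.* Let $D=\mathrm{diag}(D_1,D_2,D_3)$ with $2I\preceq D\preceq5I$. The matrix $I-D^{-1/2}JD^{-1/2}$ has the same negative eigenvalues as $I-\sum_aD_a^{-1}$. By lemma 1(3), $\tau((D-J)_-)$ is therefore within constant factors of $\tau((I-\sum_aD_a^{-1})_-)$.

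For $D=3I-U$ we have $I-\sum_aD_a^{-1}=\frac14(I-\sum_ax_a)$. For $D=\frac54(3I+U)$ we have $I-\sum_aD_a^{-1}=\frac15(\sum_ax_a-I)$. Add the two estimates. □

The other inequalities force $F$ to be close to a block diagonal matrix with equal blocks for equal variables. For this we use Kazhdan's property (T).

**Theorem 2** ([2, chapter 1]). *Let $\Gamma$ be the direct product of $SL_3(\mathbb Z)$ and a finite group, and fix a finite generating set. There is a constant $c$ such that, in every orthogonal representation of $\Gamma$, each vector $\xi$ is within $c\max_g\|g\xi-\xi\|$ of the subspace of invariant vectors. The maximum is over the generators.*

The group $SL_3(\mathbb Z)$ is generated by nine involutions. Three are the diagonal matrices $D_i$ with $1$ in position $i$ and $-1$ elsewhere. The other six are $(I+e_ie_j^T)D_i$ for $i\ne j$.

Fix a rational $\theta\in(0,1)$. Repeat each triple $\nu$ times, and call each of the $3r\nu$ positions a *slot*. Variable $v$ occupies $\nu d_v$ slots. Choose distinct primes $p_v$ with

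$$(1-\theta)\nu d_v\le p_v^2+p_v+1\le\nu d_v .$$

By the prime number theorem, each $v$ has at least $\nu^{1/3}$ candidates once $\nu\ge\nu_0(\theta)$. So we can take $\nu=\max(m^3,\nu_0(\theta),\lceil1/\theta\rceil)$ and choose the primes greedily.

Identify $p_v^2+p_v+1$ slots of $v$ with the projective plane over $\mathbb F_{p_v}$, and call its remaining slots *spare*. Let $SL_3(\mathbb Z)$ act on each plane by reduction modulo $p_v$, and let it fix the spare slots. The action is 2-transitive on each plane. It is also transitive on the product of two different planes, since $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_p)\times SL_3(\mathbb F_{p'})$ for $p\ne p'$. The nine generators give symmetric permutation matrices $H_1,\dots,H_9$ indexed by the slots.

Let $\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $\sigma_3=\mathrm{diag}(1,-1)$ and $\sigma_2=\sigma_3\sigma_1$. Define the traceless $4\times4$ reflections

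$$F_0=\sigma_3\otimes I,\quad G_1=\sigma_1\otimes I,\quad G_2=\sigma_1\otimes\sigma_1,\quad G_3=\sigma_1\otimes\sigma_3,\quad G_4=\sigma_2\otimes\sigma_2 .$$

Each $G_j$ anticommutes with $F_0$. The $G_j$ generate a finite group $\mathcal P$ whose linear span is $\mathbb R^{4\times4}$.

Put $M=12r\nu$ and $\Gamma=\mathcal P\times SL_3(\mathbb Z)$. The thirteen $M\times M$ reflections

$$G_j\otimes I\quad(1\le j\le4),\qquad G_1\otimes H_l\quad(1\le l\le9) \tag{3}$$

represent a fixed generating set of $\Gamma$. Let $J$ be the matrix indexed by slots whose entry is $1$ for two slots in the same copy of a triple, including on the diagonal, and $0$ otherwise. Define $C_1,\dots,C_{56}$ as follows.

- $C_1=C_2=C_{56}=I$.
- The pairs $(C_3,C_4),\dots,(C_{53},C_{54})$ correspond to the 26 choices of a sign and a matrix $G$ in (3). Both members of the pair equal $(5I\pm4G)/3$.
- $C_{55}=3I-\mathrm{diag}(1,1,\frac45,\frac45)\otimes J$.

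We have $0\preceq C_i\preceq3I$. Also $\tau(C_{55})=21/10$, and $\tau(C_i)=1$ for all other $i$. For fixed $\theta$ these matrices are computed from $\mathcal G$ in polynomial time.

For a reflection $F$ of size $Mn$ put

$$\mathrm{viol}(F)=\sum_{i=1}^{56}\tau\big((C_i+(-1)^iF)_-\big).$$

**Lemma 4.** *For every $n$:*

1. *Some traceless reflection $F$ has $\mathrm{viol}(F)=O(\mathrm{def}_n)$.*
2. *Every reflection $F$ satisfies $\mathrm{def}_n=O(\sqrt{\mathrm{viol}(F)}+\sqrt\theta)$.*

*Proof.* Given projections $x$, let $U(x)$ be block diagonal with block $2x_v-I$ at each slot of $v$. The traceless reflection $F=F_0\otimes U(x)$ anticommutes with every $G$ in (3). So $(3F\pm4G)^2=25I$, and all terms of $\mathrm{viol}(F)$ vanish except possibly the 55th. By lemma 3, that term is within constant factors of $\mathrm{def}(x)$. This proves part 1.

For part 2 let $\delta=\mathrm{viol}(F)$, which is at most 56. By the last observation and lemma 1(3), it suffices to find projections $x$ with

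$$\|F-F_0\otimes U(x)\|_2=O(\sqrt\delta+\sqrt\theta). \tag{4}$$

Fix $G$ in (3) and a sign, and let $T=3F\pm4G$. The definition of $\mathrm{viol}$ gives $\tau((|T|-5I)_+)\le3\delta$. As $\|T\|\le7$, it follows that $\tau((T^2-25I)_+)\le36\delta$. But $T^2-25I=\pm12(FG+GF)$. Using both signs we get $\|FG+GF\|_1\le6\delta$, and hence $\|FG+GF\|_2=O(\sqrt\delta)$.

Let $F'=(F_0\otimes I)F$. Then $\|GF'G-F'\|_2=\|FG+GF\|_2$. Apply theorem 2 to the action of $\Gamma$ by conjugation. It shows that $F'$ is within $O(\sqrt\delta)$, in $\|\cdot\|_2$, of its average over the finite image of $\Gamma$. Since $\mathcal P$ spans $\mathbb R^{4\times4}$, this average has the form $I_4\otimes\bar U$. Here $\|\bar U\|\le1$, and the $n\times n$ blocks $\bar U_{ss'}$ are constant on orbits of pairs of slots.

Set $U_v=\bar U_{ss}-\bar U_{ss'}$ for distinct slots $s,s'$ in the plane of $v$. This is well defined by 2-transitivity. For a slot $s$ outside that plane, $\bar U_{ss'}$ is the same for all $s'$ in the plane. Therefore, if $\xi$ is supported on the plane of $v$ and its entries sum to zero,

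$$\bar U(\xi\otimes y)=\xi\otimes U_vy\qquad\text{for all }y\in\mathbb R^n .$$

In particular $\|U_v\|\le1$.

Let $U'$ be block diagonal with block $U_v$ at every slot of $v$. As $v$ varies, the vectors $\xi$ above span a subspace of $\mathbb R^{3r\nu}$ of codimension at most $m+3r\nu\theta\le6r\nu\theta$. So $\bar U-U'$ has operator norm at most 2, and its rank is at most a fraction $2\theta$ of its size. Thus $\|\bar U-U'\|_2\le2\sqrt{2\theta}$, and

$$\|F-F_0\otimes U'\|_2=O(\sqrt\delta+\sqrt\theta).$$

Finally, let $x_v$ be the spectral projection of $U_v+U_v^T$ for $[0,\infty)$. Among all reflections, $F_0\otimes U(x)$ has the largest inner product with $F_0\otimes U'$, because it attains the trace norm of the symmetric part. It is therefore at least as close to $F_0\otimes U'$ as $F$ is. The triangle inequality gives (4). □

## 8 Configurations for two base stations

We assign one class of users to each inequality. The construction confines each class to its own subspace. These 56 subspaces are chosen so that the signals of the classes satisfy exactly one linear dependency. That dependency leaves one matrix free, and a rank constraint on one class makes it a reflection.

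Let $\pi_1(u)=u$ and $\pi_2(u)=u^2-1$.

**Lemma 5.** *For $\ell\ge1$ there are rational symmetric matrices $E_1,E_2$ of size $\ell+1$ and positive rationals $\gamma_0,\dots,\gamma_\ell$ with the following properties. First, $\|E_1\|\le2$ and $0\preceq E_2\preceq I$. Second, for every real $u$ the matrix*

$$E(u)=I+\pi_1(u)E_1+\pi_2(u)E_2$$

*is nonnegative definite, with kernel spanned by $y(u)=(\gamma_ju^j)_{j=0}^\ell$.*

*Proof.* Let $(a_0,b_0)=(1,0)$ and $(a_\ell,b_\ell)=(0,1)$, and let $(a_j,b_j)=(\frac35,\frac45)$ otherwise. Let $E(u)$ be the matrix of the quadratic form

$$\sum_{j=0}^{\ell-1}(ua_jz_j-b_{j+1}z_{j+1})^2 .$$

Since $a_j^2+b_j^2=1$, it has the stated form with $E_2=\mathrm{diag}(a_j^2)$. The matrix $E_1$ is tridiagonal, with zero diagonal and off-diagonal entries $-a_jb_{j+1}$. The kernel is given by $z_{j+1}=ua_jz_j/b_{j+1}$. □

Put $u_i=i+1$ and $y_i=y(u_i)$ for $1\le i\le56$. We need two variants, which differ in the set $\mathcal B$ of base stations whose covariance is prescribed.

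- Variant I: $\mathcal B=\{1,2\}$, $\ell=26$ and $c_i=\binom{55}{i-1}$.
- Variant II: $\mathcal B=\{1\}$, $\ell=27$ and $c_i=\binom{55}{i-1}/u_i$.

**Lemma 6.** *In either variant, a vector $t\in\mathbb R^{56}$ satisfies $\sum_it_ic_i\pi_b(u_i)y_iy_i^T=0$ for all $b\in\mathcal B$ if and only if it is a multiple of $((-1)^i)_i$.*

*Proof.* In variant I, the entries of the matrices $\pi_b(u)y(u)y(u)^T$ span the polynomials of degree at most 54. In variant II they span $u$ times these polynomials. On 56 equally spaced points, the only linear relation satisfied by all polynomials of degree at most 54 is, up to a factor, the vanishing of the 55th difference. □

Let $N=(\ell+1)M$ and define

$$Q_i^0=c_i\,y_iy_i^T\otimes C_i,\qquad T_b=\sum_i\pi_b(u_i)Q_i^0\quad(b=1,2).$$

Class $i$ has $K_i=M$ users, except that $K_2=M/2$. Its weight is $\omega_i=\mathrm{tr}(Q_i^0)/K_i$. The weights $\omega_i$ and the loads $K_i/N$ are positive rationals that do not depend on $\mathcal G$ or $\theta$.

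For a configuration $S$ of the $n$-fold extension put

$$Q_i=\omega_i\sum_{k\in\text{class }i}s_ks_k^T,\qquad Z_b=\sum_i\pi_b(u_i)Q_i .$$

By lemma 1(1), $Q_i$ ranges over all nonnegative definite matrices of rank at most $nK_i$ with $\tau(Q_i)=\tau(Q_i^0)$. In particular $\tau(Z_b-T_b)=0$.

From now on $E_b$ and $E(u)$ act on the first tensor factor. Define

$$\varphi(S)=\sum_i\tau(E(u_i)Q_i)\ge0,\qquad e(S)=\varphi(S)+\sum_{b\in\mathcal B}\|Z_b-T_b\|_1 .$$

Since $E(u_i)Q_i^0=0$ and $\tau(Q_i-Q_i^0)=0$, we have

$$\varphi(S)=\tau\big(E_1(Z_1-T_1)\big)+\tau\big(E_2(Z_2-T_2)\big). \tag{5}$$

Fix an absolute rational constant $L\ge4\sum_i\pi_2(u_i)c_i\,y_i^Ty_i$. As $0<\pi_1(u_i)\le\pi_2(u_i)$, we have $0\preceq T_b\preceq LI$.

**Lemma 7.** *In either variant, and for every $n$:*

1. *For each traceless reflection $F$ there is a configuration with $\varphi(S)=0$, $\|Z_1\|,\|Z_2\|\le L$ and $e(S)=O(\mathrm{viol}(F))$.*
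2. *For each configuration with $e(S)\le1$ there is a reflection $F$ with $\mathrm{viol}(F)=O(\sqrt{e(S)})$.*

*Proof.* For part 1, let $q_i$ be the positive part of $C_i+(-1)^iF$, scaled down so that $\tau(q_i)=\tau(C_i)$. Then $\|q_i\|\le4$ and

$$\sum_i\|q_i-C_i-(-1)^iF\|_1\le2\,\mathrm{viol}(F).$$

Moreover $q_2=I+F$ has rank $nM/2$. So some configuration has $Q_i=c_iy_iy_i^T\otimes q_i$ for all $i$, and it has $\varphi(S)=0$. By lemma 6, the terms in $F$ cancel from $Z_b-T_b$ for $b\in\mathcal B$.

For part 2 write $e=e(S)$, and let $\Pi_i$ project onto $y_i\otimes\mathbb R^{Mn}$. The matrices $E(u_i)$ are fixed, so their nonzero eigenvalues are bounded below by an absolute constant. Hence $\tau((I-\Pi_i)Q_i)=O(e)$. Write

$$\Pi_iQ_i\Pi_i=c_iy_iy_i^T\otimes q_i .$$

Then $q_i\succeq0$, $\mathrm{rank}\,q_2\le nM/2$ and $\tau(q_2)=1-O(e)$. By lemma 1(2),

$$\Big\|\sum_ic_i\pi_b(u_i)y_iy_i^T\otimes(q_i-C_i)\Big\|_1=O(\sqrt e)\qquad(b\in\mathcal B).$$

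Each block of these matrices has the form $\sum_iw_i(q_i-C_i)$ for a fixed vector $w$. By lemma 6, these vectors span the hyperplane $\sum_i(-1)^iw_i=0$. Taking fixed linear combinations of the blocks, we obtain

$$\|q_i-C_i-(-1)^i(q_2-I)\|_1=O(\sqrt e)\qquad(1\le i\le56). \tag{6}$$

Let $x$ be a projection of rank $nM/2$ whose range contains that of $q_2$. By (6) with $i=1$, the matrix

$$x(q_1+q_2-2I)x=xq_1x+(q_2-2x)$$

has 1-norm $O(\sqrt e)$. Taking traces gives $\|xq_1x\|_1=\tau(xq_1x)=O(\sqrt e)$. Hence $\|q_2-2x\|_1=O(\sqrt e)$.

Put $F=2x-I$. By (6), each $C_i+(-1)^iF$ is within $O(\sqrt e)$ of the nonnegative definite matrix $q_i$. Lemma 1(3) completes the proof. □

**Theorem 3.** *There are absolute constants $\theta,e_0>0$ such that, in either variant and for all $\mathcal G$ and $n$:*

1. *Some configuration has $\varphi(S)=0$, $\|Z_1\|,\|Z_2\|\le L$ and $e(S)=O(\sqrt{\kappa_n})$.*
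2. *If $\kappa_n\ge\delta_0$, then every configuration has $e(S)\ge e_0$.*

*Proof.* Combine lemmas 2, 4 and 7. Their first assertions give part 1. Their second assertions give $\kappa_n^2=O(e(S)^{1/4}+\theta^{1/2})$ whenever $e(S)\le1$. This proves part 2 for sufficiently small $\theta$ and $e_0$. □

We fix these constants from now on.

## 9 Hardness of the optimum

It remains to relate $e(S)$ to the performance measures. For any system define

$$\beta_n=\min_S\sum_b\|A_b-\mu_bI\|_1,$$

where the minimum is taken in the $n$-fold extension. The next lemma holds for every $B$.

**Lemma 8.** *Consider a system in which each user has positive power at some base station. In polynomial time one can construct a second system, with the same $B$, $N$ and $W_b$, whose optimal joint sum capacity $f_n$ satisfies*

$$\tfrac12\psi(c\beta_n)\le C_0-f_n\le\beta_n/c,\qquad C_0=\tfrac12\sum_b\big(\log\mu_b-\tau(\log W_b)\big).$$

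*Here $\beta_n$ and $\mu_b$ refer to the first system. The constant $c>0$ depends only on $B$, an upper bound on the $\mu_b$, and a lower bound on the eigenvalues of the $W_b$. The second population depends only on the first.*

*Proof.* Give user $k$ the new amplitudes $h_{bk}=g_{bk}/(\sum_{b'}g_{b'k})^{1/2}$, where the $g_{bk}$ are the powers in the first system. Then $h_{bk}\sum_{b'}h_{b'k}=g_{bk}$. For each pair $b<b'$, add $N$ users with amplitude vector $\sqrt{p_{bb'}}\,(e_b-e_{b'})$, where $p_{bb'}=\frac1N\sum_kh_{bk}h_{b'k}$. They are omitted if $p_{bb'}=0$. All products of two amplitudes of the same user are rational.

In any configuration of any extension, the blocks of $\mathbf A$ satisfy

$$\sum_{b'}\mathbf A_{bb'}=A_b,\qquad\tau(\mathbf A_{bb'})=0\quad(b\ne b'). \tag{7}$$

Here $A_b$ is the covariance that the signatures of the original users produce in the first system.

Let $\mathbf D=\bigoplus_b\mu_bI$ and $\Delta=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}-I$. By (7), $\tau(\Delta)=0$, so

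$$C_0-C_{\rm joint}=\tfrac B2\,\tau(\psi(\Delta)).$$

Also by (7), $\beta_n\le B^3\max_b\mu_b\,\|\Delta\|_1$. Lemma 1(4) gives the lower bound.

For the upper bound, take signatures attaining $\beta_n$. By lemma 1(1), the added users of the pair $b,b'$ can be given signatures with $p_{bb'}\sum ss^T=\sum_kh_{bk}h_{b'k}s_ks_k^T$. Then $\mathbf A=\bigoplus_bA_b$. Since $A_b\succeq W_b$, the eigenvalues of $\Delta$ are bounded away from $-1$. On that range $\psi(t)$ is at most a constant times $|t|$. □

For separate decoding we use variant II. Put $\mu=4L$. For a rational $\eta\in(0,\frac14]$ define

$$\bar A_1=\mu(I-\eta E_1)^{-1},\quad\bar A_2=\mu(I+E_2)^{-1},\quad W_1=\bar A_1-T_1,\quad W_2=\bar A_2-\eta T_2. \tag{8}$$

The eigenvalues of $\bar A_1$ lie in $[2\mu/3,2\mu]$ and those of $\bar A_2$ lie in $[\mu/2,\mu]$. So the eigenvalues of $W_1$ and $W_2$ lie in $[5\mu/12,2\mu]$.

Cell 1 consists of the 56 classes, with received powers $(\omega_i\pi_1(u_i),\,\eta\omega_i\pi_2(u_i))$. Cell 2 consists of $N$ users with received powers $(0,2\mu)$. Put

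$$C_*=\tfrac12\big[\tau(\log\bar A_1)-\tau(\log W_1)+\log(\tau(\bar A_2)+2\mu)-\tau(\log\bar A_2)\big].$$

**Lemma 9.** *Let $f=C_{\rm sep}$ for this system. There is an absolute $c>0$ such that, for all $\eta$ below an absolute positive constant and all $\mathcal G$ and $n$:*

1. $f_n\ge C_*-O(\sqrt{\kappa_n})$.
2. *If $\kappa_n\ge\delta_0$, then $f_n\le C_*-c\eta$.*

*Proof.* Let $V=W_2+\eta Z_2$. Let $Y$ be the covariance of the signal of cell 2 at base station 2. It can be any nonnegative definite matrix with $\tau(Y)=2\mu$. We have

$$2C_{\rm sep}=\tau(\log(W_1+Z_1))-\tau(\log W_1)+\tau(\log(V+Y))-\tau(\log V).$$

By concavity, the third term is at most $\log(\tau(\bar A_2)+2\mu)$. If $\|V\|\le2\mu$, equality holds for the $Y$ that makes $V+Y$ a multiple of $I$.

Define

$$\Delta_1=\bar A_1^{-1/2}(Z_1-T_1)\bar A_1^{-1/2},\qquad\Delta_2=\eta\,\bar A_2^{-1/2}(Z_2-T_2)\bar A_2^{-1/2}.$$

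Then $\Delta_1\succeq-\frac38I$ and $\Delta_2\succeq-\frac\eta2I$. By (5) and (8), $\tau(\Delta_1)-\tau(\Delta_2)=-\eta\varphi(S)/\mu$. Therefore

$$2(C_{\rm sep}-C_*)\le-\tau(\psi(\Delta_1))-\frac\eta\mu\varphi(S)+\tau(\psi(\Delta_2)), \tag{9}$$

with equality for the best $Y$ when $\|V\|\le2\mu$.

The configuration of theorem 3(1) has $\|V\|\le2\mu$ and $\varphi(S)=0$. For it, the right side of (9) is at least $-\|\Delta_1\|_1=-O(\sqrt{\kappa_n})$. This proves part 1.

For part 2 we must bound the last term of (9) for an arbitrary configuration. Let $t_j$ and $t_j'$ be the eigenvalues of $\Delta_1$ and $\Delta_2$ in decreasing order. We have

$$Z_2\preceq57Z_1\preceq57\bar A_1^{1/2}(I+\Delta_1)\bar A_1^{1/2}.$$

The minimax principle then gives $-\eta/2\le t_j'\le228\eta(1+t_j)$. If $t_j\le1$, then $\psi(t_j')=O(\eta^2)$. If $t_j>1$, then $\psi(t_j')\le456\eta t_j\le456\eta\,\psi(t_j)/\psi(1)$. For small $\eta$, (9) thus implies

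$$2(C_{\rm sep}-C_*)\le-\tfrac12\tau(\psi(\Delta_1))-\frac\eta\mu\varphi(S)+O(\eta^2).$$

If $\kappa_n\ge\delta_0$, theorem 3(2) gives either $\varphi(S)\ge e_0/2$ or $\|\Delta_1\|_1\ge e_0/(4\mu)$. In the second case $\tau(\psi(\Delta_1))\ge\psi(e_0/(4\mu))$ by lemma 1(4). In both cases the right side is at most $-\eta e_0/(4\mu)$ once $\eta$ is small enough. □

We can now prove the main result.

**Theorem 4.** *Let $f$ be $-\mathrm{TSC}$, $C_{\rm joint}$ or $C_{\rm sep}$. There are an $\epsilon>0$ and a fixed population for two base stations such that the following holds. The input is a pair of rational $N\times N$ noise covariances with eigenvalues in $[1,5]$.*

1. *It is NP-hard to approximate $f_1$ within $\epsilon$.*
2. *No algorithm approximates $f_\infty$ within $\epsilon$ on all inputs.*

*For $C_{\rm sep}$, the population can be chosen so that cell 2 is not heard at base station 1 and each user of cell 1 has $g_{2k}/g_{1k}$ below any prescribed positive number. In that case $\epsilon$ depends on this number.*

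*Proof.* For each measure we construct from $\mathcal G$, in polynomial time, a system and a number $f_*$ such that for all $n$

$$f_n\ge f_*-O(\sqrt{\kappa_n}),\qquad\kappa_n\ge\delta_0\ \Longrightarrow\ f_n\le f_*-4\epsilon. \tag{10}$$

For $-\mathrm{TSC}$, use variant I with received powers $\omega_i\pi_b(u_i)$ and noise $W_b=\mu I-T_b$, where $\mu=4L$. Then $\mu_b=\mu$ and $A_b-\mu I=Z_b-T_b$. Take $f_*=-2\mu^2$. The first half of (10) follows from (1) and theorem 3(1), since $\|Z_b-T_b\|\le L$ for that configuration. By (5), $e(S)\le3\sum_b\|Z_b-T_b\|_1$. So $\kappa_n\ge\delta_0$ implies $\beta_n\ge e_0/3$, and (1) gives $f_n\le f_*-e_0^2/18$.

For $C_{\rm joint}$, apply lemma 8 to the system just constructed and take $f_*=C_0$. We have $\beta_n=O(\sqrt{\kappa_n})$ always, and $\beta_n\ge e_0/3$ when $\kappa_n\ge\delta_0$. This gives (10).

For $C_{\rm sep}$, use lemma 9 with a fixed small $\eta$ and take $f_*=C_*$. The ratios $g_{2k}/g_{1k}$ in cell 1 are at most $57\eta$.

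In each case the population does not depend on $\mathcal G$. Multiplying all powers and covariances by $12/(5\mu)$ puts the noise eigenvalues in $[1,5]$. This leaves both rates unchanged and multiplies TSC by a constant. The number $f_*$ can be computed to any fixed accuracy in polynomial time.

By (10), an $\epsilon$-approximation of $f_1$ distinguishes $\kappa_1=0$ from $\kappa_1\ge\delta_0$. Likewise, an $\epsilon$-approximation of $f_\infty=\sup_nf_n$ distinguishes $\inf_n\kappa_n=0$ from $\inf_n\kappa_n\ge\delta_0$. Both assertions now follow from theorem 1. □

With one base station, extensions give no gain. With two they do, and the length needed to obtain the gain has no computable bound.

**Corollary 1.** *In the setting of theorem 4, for every computable function $n_0:\mathbb N\to\mathbb N$ there is an input with*

$$\max_{n\le n_0(N)}f_n<f_\infty-\epsilon/2 .$$

*Proof.* Each $f_n$ can be computed to any accuracy by a grid search over configurations. If there were no such input, this would approximate $f_\infty$ within $\epsilon$. □

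## 10 White noise

With five base stations, the graph can be encoded in the received powers instead of the noise. We use the triples of section 6, but none of the notation of sections 7 and 8.

Let $N=3r$ and $W_b=I$. We name each class by the matrix $\sum s_ks_k^T$ of its users. The classes and their sizes are as follows, for $1\le t,j\le r$, $1\le a\le3$ and $1\le v\le m$. Classes of size zero are omitted.

| class | $P_{ta}$ | $R_j$ | $Y_v$ | $Y_v'$ | $J$ | $H$ |
|---|---|---|---|---|---|---|
| size | $1$ | $3$ | $1$ | $d_v-1$ | $3$ | $m-3$ |

The power of a class at base station $b$ is its coefficient in the $b$-th of the following equations:

$$\sum_jR_j=I, \tag{11}$$

$$\sum_v(Y_v+Y_v')=I, \tag{12}$$

$$J+H+\sum_vY_v'=I, \tag{13}$$

$$\sum_{t,a}v(t,a)P_{ta}+\sum_v(m-v)(Y_v+Y_v')=mI, \tag{14}$$

$$\sum_{t,a}2t\,P_{ta}+rJ+\sum_j2(r-j)R_j=(2r+1)I. \tag{15}$$

The two sides of each equation have equal traces. So the equations say exactly that $A_b=\mu_bI$ for all $b$.

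We use the classical construction of a rank-one perturbation with prescribed interlacing eigenvalues. Define $w_1,\dots,w_r$ by

$$\prod_{j=1}^r\frac{z-2j-1}{z-2j}=1-r\sum_{t=1}^r\frac{w_t}{z-2t}. \tag{16}$$

The signs of the residues show that $w_t>0$, and the coefficient of $1/z$ at infinity shows that $\sum_tw_t=1$. Let $\xi=(\sqrt{w_t})_t$. By (16), the matrix $\mathrm{diag}(2t)+r\xi\xi^T$ has the eigenvalues $2j+1$.

To handle limits we use tracial ultraproducts of complex matrix algebras. Such an ultraproduct consists of sequences bounded in operator norm, modulo those whose 2-norm tends to zero along an ultrafilter. We need these standard facts.

- It is a von Neumann algebra with a faithful trace, so the left and right supports of an element have equal traces.
- Each projection is represented by a sequence of projections. Their ranks may be prescribed, provided the normalized ranks converge to its trace.
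- A nonzero corner is again such an ultraproduct.

We return from complex to real projections by doubling $n$.

**Lemma 10.** *For this system the following are equivalent.*

1. $\inf_n\kappa_n(\mathcal G)=0$.
2. *The optimal TSC tends to the Welch bound as $n\to\infty$.*
3. $\inf_n\beta_n=0$.

*Proof.* (1 ⇒ 2) Take projections whose coloring cost tends to zero, and form the direct sum over the three cyclic shifts of the colors. The first construction of lemma 2 then gives projections $x_v$ in an ultraproduct $\mathcal M_0$ that satisfy every triple exactly. The vertex variables have normalized trace $1/3$, and hence so do the edge variables.

Work with $r\times r$ matrices over $\mathcal M_0$, with the trace $\mathrm{Tr}$ normalized by $\mathrm{Tr}\,I=3r$. Let $\xi_v$ be the restriction of $\xi$ to the triples containing $v$, scaled to unit length. Put

$$P_{ta}=e_te_t^T\otimes x_{v(t,a)},\qquad J=\xi\xi^T\otimes I,\qquad Y_v=\xi_v\xi_v^T\otimes x_v,\qquad Y_v'=\sum_{v(t,a)=v}P_{ta}-Y_v .$$

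The $Y_v'$ are projections, orthogonal to each other and to $J$. Let $H=I-J-\sum_vY_v'$. Let $R_j$ be the spectral projection of $(\mathrm{diag}(2t)+r\xi\xi^T)\otimes I$ for the eigenvalue $2j+1$.

These projections satisfy (11)–(15), and their traces are the class sizes. Represent them by projections of the corresponding ranks, and use orthonormal bases of their ranges as signatures. By (1), TSC approaches the Welch bound.

(2 ⇒ 3) This follows from (1).

(3 ⇒ 1) Take configurations for which the errors in (11)–(15) tend to zero in 1-norm. We first make them bounded. Let $Z$ be the sum of the five left sides and let $zI$ be the sum of the right sides. Let $\Pi$ be the spectral projection of $Z$ for $[0,z+1]$. Every class matrix $Q$ satisfies $Q\preceq Z$, so

$$\tau((I-\Pi)Q)\le(z+1)\|Z-zI\|_1\to0 .$$

By lemma 1(2) we may replace $Q$ by $\Pi Q\Pi$, which is bounded and has no larger rank.

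We obtain an exact solution of (11)–(15) in an ultraproduct $\mathcal M$. Normalize its trace by $\mathrm{Tr}\,I=3r$. A class of size $k$ is now a positive element of trace $k$ whose support has trace at most $k$. If such an element is at most $I$, it must be a projection. Hence each of (11), (12) and (13) is a sum of mutually orthogonal projections.

By (12) and (14),

$$\sum_{t,a}v(t,a)P_{ta}=\sum_vv\,(Y_v+Y_v'). \tag{17}$$

The square of the right side has trace $\sum_vv^2d_v=\sum_{t,a}v(t,a)^2$. On the left, $\mathrm{Tr}\,P_{ta}^2\ge1$ by Cauchy–Schwarz, with equality only for a projection, and all cross terms have nonnegative trace. So the $P_{ta}$ are mutually orthogonal projections with sum $I$. Comparing spectral projections in (17) gives

$$\sum_{v(t,a)=v}P_{ta}=Y_v+Y_v'. \tag{18}$$

Let $P_t=\sum_aP_{ta}$ and $\Lambda=\sum_t2tP_t$. By (11) and (15), $\Lambda+rJ=\sum_j(2j+1)R_j$. Hence

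$$R_j=r\big((2j+1)I-\Lambda\big)^{-1}JR_j. \tag{19}$$

So the right support of $JR_j$ is $R_j$. Its left support therefore has trace 3, and must equal $J$. Multiplying (19) on the left by $J$ and cancelling $JR_j$ gives

$$J=r\sum_t\frac{JP_tJ}{2j+1-2t}\qquad(1\le j\le r).$$

The coefficients form an invertible Cauchy matrix, so (16) forces $JP_tJ=w_tJ$. Thus $V_t=P_tJ/\sqrt{w_t}$ satisfies $V_t^*V_t=J$. Comparing traces shows that $V_tV_t^*=P_t$.

It follows that the elements

$$x_{ta}=V_t^*P_{ta}V_t=JP_{ta}J/w_t$$

are projections of trace 1 with $\sum_ax_{ta}=J$. By (18) and $Y_v'J=0$,

$$\sum_{v(t,a)=v}w_tx_{ta}=JY_vJ .$$

The support of the right side has trace at most 1, and it dominates each $x_{ta}$ on the left. So all these $x_{ta}$ equal a single projection $x_v$.

The $x_v$ satisfy every triple in the corner $J\mathcal MJ$. Representing them by matrix projections gives $\inf_n\mathrm{def}_n=0$. By lemma 2, $\inf_n\kappa_n=0$. □

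**Theorem 5.** *Consider five base stations with white noise $W_b=I$.*

1. *Given $N$ and nonnegative integer received powers, it is undecidable whether the optimal TSC of the $n$-fold extension tends to the Welch bound.*
2. *For $f=-\mathrm{TSC}$ or $f=C_{\rm joint}$, no algorithm takes a system and a positive rational accuracy and computes $f_\infty$ to that accuracy.*

*Proof.* Apply the construction to the graph of theorem 1(2). By lemma 10, the Welch bound is reached in the limit exactly when the machine halts. This proves part 1.

By lemmas 8 and 10, the limiting joint sum capacity of the second system of lemma 8 equals $C_0$ exactly when the machine halts. For either measure, an algorithm as in part 2 would eventually certify that the limit differs from its bound whenever it does. The machines that do not halt could then be enumerated, which is impossible. □

## 11 Conclusions

The solution of the signature design problem for one base station has no counterpart for two base stations in general colored noise. TSC can have local minima that are not global. For suitable fixed populations, the optimum per chip is NP-hard to approximate within a constant, and no algorithm approximates its large-system limit within that constant. In particular, unless every problem in NP has a randomized polynomial-time algorithm, no polynomial-time variant of the noisy MMSE iteration can come within $\epsilon/2$ of the optimum with high probability on all these systems.

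These are worst-case results. The noise covariances are specially constructed, and we have not estimated $\epsilon$, which is very small. The statement about $C_{\rm sep}$ concerns Gaussian symbols at fixed powers with interference treated as noise. In white noise the limit is explicit for one base station and uncomputable for five. We leave the cases of two, three and four base stations in white noise open.
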